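# A Short Proof of Strong Convergence for an Approximate Proximal Point Algorithm with Square-Summable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a maximal monotone operator $T$ on a real Hilbert space, having a zero and having its domain in a closed convex set $\Omega$. Starting from points $u$ and $x_0$, solve $x_n+e_n\in\bar x_n+\beta_nT\bar x_n$ and put $x_{n+1}=\alpha_nu+(1-\alpha_n)P_\Omega(\bar x_n-e_n)$. Assume that $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n>0$, $\liminf\beta_n>0$, and $\sum\|e_n\|^2<\infty$. We give a short, self-contained proof that $\{x_n\}$ converges strongly to the zero of $T$ nearest to $u$, and that this zero equals $\lim_{t\to\infty}(I+tT)^{-1}u$. The case $u\in\Omega$, $\beta_n\to\infty$ is the main theorem of Cho, Kang, and Zhou. The proof needs no preliminary bound on the iterates, no lemma on recursive inequalities, and no prior knowledge of the limit of the resolvents.

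## 1. Introduction and preliminaries

In what follows, $H$ is a real Hilbert space and a set-valued operator is identified with its graph. An operator $T\subset H\times H$ is *monotone* when

$$\langle a-b,a^*-b^*\rangle\ge0,\quad\forall (a,a^*),(b,b^*)\in T,\tag{1.1}$$

and *maximal monotone* when, in addition, no pair can be added to $T$ without violating (1.1). In the latter case, Minty's theorem [1] says that the *resolvent* $J_t=(I+tT)^{-1}$ is single-valued and defined on all of $H$ for each $t>0$. Besides this theorem, which only ensures that the objects under study exist, our proof uses three textbook facts.

- (i) Each $x\in H$ has a unique nearest point $P_Cx$ in a nonempty closed convex set $C$, and $P_C$ is nonexpansive.
- (ii) Bounded sequences have weakly convergent subsequences, and the norm is weakly lower semicontinuous.
- (iii) For $x,y\in H$ and $\lambda\in[0,1]$, expanding the squares gives
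$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.$$

If $T$ has a zero, the proximal point algorithm with summable errors and step sizes bounded away from $0$ converges weakly to one (Rockafellar [2]). The convergence need not be strong (Güler [3]). Kamimura and Takahashi [4] and Xu [5] obtained strong convergence, still with summable errors, by averaging each step with a fixed anchor $u$, as in Halpern's iteration. Cho, Kang, and Zhou [6, Theorem 2.1] allowed square-summable errors in the corrected scheme

$$x_n+e_n\in\bar x_n+\beta_nT\bar x_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)P_\Omega(\bar x_n-e_n),\quad\forall n\ge0,\tag{1.2}$$

with $\beta_n\to\infty$.

Their proof follows the usual plan for such results. An induction shows that $\{x_n\}$ is bounded. Bruck's theorem [7] supplies $z=\lim_{t\to\infty}J_tu$, and a double limit in $n$ and $t$ gives $\limsup\langle u-z,x_n-z\rangle\le0$. A second recursive estimate is then derived, to which a lemma of Liu [8] on real sequences is applied.

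For related schemes, it is known that $\liminf\beta_n>0$ suffices; see Wang and Cui [9], where the errors are summable or $o(\alpha_n)$. The customary tool in this range is Maingé's method [10], which adds to the plan above a separate study of the indices at which $\|x_n-z\|$ increases. Such case distinctions can also be placed in stronger lemmas on real sequences, as in [11] and [12, Lemma 3.1].

*Question.* Can the convergence of (1.2) be proved directly, without the boundedness step, Bruck's theorem, or these lemmas on real sequences?

We show that it can. The idea is to examine only the steps at which the squared distance to the solution, augmented by the tail of the error series, *fails to shrink by the factor $1-\alpha_n$*. At these steps, the last term in (iii) forces $\bar x_n$ to be, asymptotically, no farther from $u$ than the nearest zero is. This term appears in [6, (2.3)] but is discarded there.

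Fix a maximal monotone $T$ with $T^{-1}0\ne\emptyset$. By the definition of maximality,

$$y\in T^{-1}0\iff\langle a-y,a^*\rangle\ge0\quad\text{for all }(a,a^*)\in T.\tag{1.3}$$

Hence $T^{-1}0$ is closed and convex, and for $u\in H$ we may set

$$z=P_{T^{-1}0}\,u,\qquad d=\|u-z\|.\tag{1.4}$$

Our only lemma is a classical argument from Tikhonov regularization. The comparison with the radius $d$ is also familiar from the study of regularized flows; see, for example, [13, Theorem 4.4].

**Lemma 1.1.** *If $v_k\in Ty_k$, $\|v_k\|\to0$, and $\limsup_{k\to\infty}\|y_k-u\|\le d$, then $y_k\to z$ strongly.*

*Proof.* The sequence $\{y_k\}$ is bounded. Let $y$ be the weak limit of a subsequence. For $(a,a^*)\in T$, passing to the limit in $\langle a-y_k,a^*-v_k\rangle\ge0$ gives $\langle a-y,a^*\rangle\ge0$, so $y\in T^{-1}0$ by (1.3). Also $\|y-u\|\le d$ by (ii), so $y=z$. Thus $y_k\to z$ weakly, and

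$$\|y_k-z\|^2=\|y_k-u\|^2-d^2+2\langle y_k-z,u-z\rangle$$

has upper limit at most $0$. $\square$

## 2. The main results

The following statement contains [6, Theorem 2.1], where $u\in\Omega$ and $\beta_n\to\infty$. (The limit is called a fixed point of $T$ in that statement; the abstract and proof of [6] show that a zero is meant.)

**Theorem 2.1.** *Suppose that $T$ is a maximal monotone operator on a real Hilbert space $H$, that $T^{-1}0\neq\emptyset$, and that the domain of $T$ lies in a closed convex set $\Omega$. Let $\{\alpha_n\}\subset[0,1]$, $\{\beta_n\}\subset(0,\infty)$, and $\{e_n\}\subset H$ satisfy*

$$\alpha_n\to0,\qquad\sum_{n=0}^\infty\alpha_n=\infty,\qquad\liminf_{n\to\infty}\beta_n>0,\qquad\sum_{n=0}^\infty\|e_n\|^2<\infty.\tag{2.1}$$

*Then, for all $u,x_0\in H$, the sequence $\{x_n\}$ given by (1.2) converges strongly to $z=P_{T^{-1}0}\,u$. Moreover, $J_tu\to z$ strongly as $t\to\infty$.*

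*Proof.* Write $w_n=P_\Omega(\bar x_n-e_n)$ and $v_n=(x_n-\bar x_n+e_n)/\beta_n\in T\bar x_n$. Put

$$r_n=\sum_{j\ge n}\|e_j\|^2,\qquad s_n=\|x_n-z\|^2+r_n,\qquad N=\{n:\ s_{n+1}>(1-\alpha_n)s_n\}.$$

*Claim 1. If $N$ is infinite, then $s_{n+1}\to0$ as $n\to\infty$ in $N$.*

Using $z=P_\Omega z$, then expanding the squares, and finally using monotonicity with $0\in Tz$, we get

$$\begin{aligned}\|w_n-z\|^2&\le\|\bar x_n-e_n-z\|^2\\&=\|x_n-z\|^2+\|e_n\|^2-\|x_n-\bar x_n\|^2-2\beta_n\langle v_n,\bar x_n-z\rangle\\&\le s_n-r_{n+1}-\|x_n-\bar x_n\|^2.\end{aligned}\tag{2.2}$$

Therefore, by (iii),

$$\begin{aligned}s_{n+1}&=\alpha_nd^2+(1-\alpha_n)\|w_n-z\|^2-\alpha_n(1-\alpha_n)\|w_n-u\|^2+r_{n+1}\\&\le(1-\alpha_n)s_n+\alpha_n(d^2+r_{n+1})-(1-\alpha_n)\big(\alpha_n\|w_n-u\|^2+\|x_n-\bar x_n\|^2\big).\end{aligned}\tag{2.3}$$

Let $n\in N$ be so large that $\alpha_n<1$. Since $s_{n+1}>(1-\alpha_n)s_n$, inequality (2.3) forces $\alpha_n>0$ and

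$$\|w_n-u\|^2+\frac{\|x_n-\bar x_n\|^2}{\alpha_n}<\frac{d^2+r_{n+1}}{1-\alpha_n}.\tag{2.4}$$

Now let $n\to\infty$ in $N$. The right side of (2.4) tends to $d^2$. The second term on the left shows that $x_n-\bar x_n\to0$, whence $v_n\to0$. Since $\bar x_n\in\Omega$, we have $\|w_n-\bar x_n\|\le\|e_n\|\to0$, so the first term shows that $\limsup\|\bar x_n-u\|\le d$. Lemma 1.1 gives $\bar x_n\to z$. Hence $w_n\to z$, $x_{n+1}\to z$, and $s_{n+1}\to0$ along $N$.

*Claim 2. $x_n\to z$.*

If $N$ is finite, then $s_{n+1}\le(1-\alpha_n)s_n\le\exp(-\alpha_n)s_n$ for all large $n$, and $s_n\to0$ because $\sum\alpha_n=\infty$. If $N$ is infinite, let $m(n)$ be the largest element of $N$ not exceeding $n$, for $n\ge\min N$. Then $m(n)\to\infty$. As $s_{j+1}\le s_j$ for $j\notin N$, Claim 1 gives $s_{n+1}\le s_{m(n)+1}\to0$.

*Claim 3. $J_tu\to z$.*

Since $(u-J_tu)/t\in TJ_tu$, monotonicity gives $\langle u-J_tu,J_tu-z\rangle\ge0$. Expanding $d^2=\|(u-J_tu)+(J_tu-z)\|^2$, we obtain $\|u-J_tu\|\le d$. So $(u-J_tu)/t\to0$, and Lemma 1.1 applies to $y_k=J_{t_k}u$ whenever $t_k\to\infty$. $\square$

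*Remark 2.2.* Several ingredients are borrowed. Estimate (2.2) comes from [6, Lemma 1.3], where it is attributed to Eckstein [14]. Adding the tail $r_n$ is a standard device for quasi-Fejér sequences. Returning to the last exceptional index $m(n)$ is Maingé's idea [10], and the statement of Claim 3 is Bruck's theorem [7].

The simplification comes from the choice of $N$ together with (2.4). With Maingé's threshold $s_{n+1}>s_n$, a finite exceptional set tells us only that $\{s_n\}$ converges, and a separate argument must identify the limit. With the threshold $(1-\alpha_n)s_n$, that case is immediate. In the other case, (2.4) supplies boundedness, vanishing residuals, and the location of the limit at once, at the only indices where they are needed.

*Remark 2.3.* The lower bound on $\beta_n$ served only to show that $v_n\to0$ along $N$. By (2.4), $\|x_n-\bar x_n\|=O(\sqrt{\alpha_n})$ there. So the same proof works when $\liminf\beta_n>0$ is replaced by $(\sqrt{\alpha_n}+\|e_n\|)/\beta_n\to0$. Conditions on the ratio $\alpha_n/\beta_n^2$ appear in [15] for resolvents of equilibrium problems.

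The extension in [6, Remark 2.2] is covered as well.

**Corollary 2.4.** *Let $T$ be monotone with $T^{-1}0\ne\emptyset$, and let $\Omega$ be a closed convex set with $D(T)\subset\Omega\subset R(I+tT)$ for every $t>0$. If $u\in\Omega$ and (1.2) and (2.1) hold, then $x_n$ converges strongly to $P_{T^{-1}0}\,u=\lim_{t\to\infty}J_tu$.*

*Proof.* The equivalence (1.3) remains valid for $y\in\Omega$. Indeed, if its right side holds, write $y=a+a^*$ with $(a,a^*)\in T$. Then $-\|a^*\|^2\ge0$, so $a^*=0$ and $y=a\in T^{-1}0$. The converse is monotonicity. Thus $T^{-1}0$ is closed and convex. Lemma 1.1 still holds, because $\Omega$ is weakly closed and so contains the weak limit in its proof. Finally, $J_tu$ exists by the range condition and is unique by monotonicity. The proof of Theorem 2.1 now applies unchanged. $\square$

## 3. Applications

For a proper lower semicontinuous convex function $f:H\to(-\infty,\infty]$, the subdifferential $\partial f$ is maximal monotone and its zeroes are the minimizers of $f$. Its resolvent $J_t$ sends $x$ to the unique minimizer of $f+\|\cdot-x\|^2/(2t)$. These standard facts (see [16]) give the following form of [6, Theorem 3.1], in which $\beta_n$ need not tend to infinity.

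**Theorem 3.1.** *Suppose that $f:H\to(-\infty,\infty]$ is proper, lower semicontinuous, and convex, and attains its minimum. Assume that $\{\alpha_n\}\subset[0,1]$, $\{\beta_n\}\subset(0,\infty)$, and $\{e_n\}\subset H$ satisfy (2.1). For $u,x_0\in H$, set*

$$\bar x_n=\operatorname*{arg\,min}_{y\in H}\Big\{f(y)+\frac1{2\beta_n}\|y-x_n-e_n\|^2\Big\},\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)(\bar x_n-e_n).$$

*Then $x_n\to P_{\operatorname{arg\,min}f}\,u$ strongly.*

*Proof.* Take $T=\partial f$ and $\Omega=H$ in Theorem 2.1. $\square$
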